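# On the (In)Distinguishability of Neighbors in Strong Membership Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong membership inference asks an attacker to tell a training record from a record resampled in a small ball around it. Zhao et al. relate this game to attribute inference under the *indistinguishable neighbor assumption*, which says that the two records look alike to anyone without the model. We ask which data distributions satisfy it. We show that, up to a vanishing fraction of scales, it is equivalent to a multiscale manifold hypothesis: around a typical record, the distribution must resemble the uniform distribution on an affine subspace. This holds for every norm and every distribution, with no density, smoothness or dimension assumed, and it holds uniformly over long finite ranges of radii. The exceptional scales cannot be removed, however fast the distinguishing advantage decays. We also show that if neighbors are indistinguishable one at a time, they remain so side by side, with a loss whose dependence on the number of attributes is optimal up to a logarithm.

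## 1. Introduction

A membership inference experiment measures leakage from a model only if members and non-members cannot be told apart without the model. In the standard experiment [1] this is automatic, since both follow the data distribution. When they do not, attacks that ignore the model can outperform attacks that use it [2].

Zhao et al. [3] study *strong membership inference* (SMI), in which the non-member is drawn from the data distribution conditioned on a ball of radius $r$ around a member. This challenge need not follow the data distribution. They therefore assume that the advantage $\epsilon(r)$ of distinguishing the two is negligible for small $r$, and they base their reduction between SMI and attribute inference on this assumption. They support it by an informal argument for continuous attributes and by an experiment on one binary dataset.

Our question is what the assumption says about the data. It appears to ask only that nearby records be about equally likely. We find that it forces local linear structure, although its statement involves only the probabilities of balls.

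Our contributions are the following.

- We prove that $\epsilon(r)$ is small at almost all scales if and only if the distribution is nearly flat at almost all scales (Theorem 2). The result covers all norms, including the Manhattan, Euclidean and maximum norms that appear in [3].
- We bound the advantage of an adversary who sees both records by $2\sqrt{m\epsilon\ln(5m/\epsilon)}$, where $m$ is the number of attributes (Theorem 1).
- We construct distributions of every dimension in $(0,1)$ that satisfy the assumption at any prescribed rate, yet are far from flat at infinitely many scales (Theorem 3).
- We give a continuous attribute on which a model-free adversary has SMI advantage above $0.085$ at arbitrarily small radii (Section 5).

## 2. Formal Treatment of Neighbor Indistinguishability

### 2.1. Notation and Definitions

**Feature Space.** Records lie in $\mathbb R^m$ with a norm $\|\cdot\|$. Binary data with Hamming distance is a special case of the Manhattan norm. Closed and open balls are $B(x,r)$ and $B^\circ(x,r)$, with $B_r=B(0,r)$ and $B=B_1$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $O_R=\{|z|\le R\}$. The data distribution $\mathcal D$ is any Borel probability measure, and $w_r(x)=\mathcal D(B(x,r))$.

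**Definition 1** (Neighbor Pair). Sample $x\leftarrow\mathcal D$, and then sample $x'$ from $\mathcal D$ conditioned on $B(x,r)$.

When $\mathcal D$ has a mass function or a density, this is the induced distribution of [3]. In the SMI experiment, $x$ is a random training record. The adversary receives either $x$ or $x'$, its label under a fixed concept, and oracle access to the model.

**Definition 2** (Single and Paired Advantage). With TV denoting total variation distance between laws, let
$$\epsilon(r)=\mathrm{TV}(x,x'),\qquad \eta(r)=\mathrm{TV}\big((x,x'),(x',x)\big).$$

Thus $\epsilon(r)$ is the least valid constant in [3, Definition 5]. It is also the best SMI advantage of an adversary who never queries the model. We say that $\mathcal D$ satisfies the *indistinguishable neighbor assumption* if $\epsilon(r)\to0$ as $r\to0$.

The pair $(x,x')$ has density $\mathbf 1[\|x-x'\|\le r]/w_r(x)$ with respect to $\mathcal D\otimes\mathcal D$. Hence
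$$\eta(r)=\mathbb E\,q,\qquad q=\Big(1-\frac{w_r(x)}{w_r(x')}\Big)_+.\tag{1}$$

**Flatness.** A measure is *flat* if it is a positive multiple of Lebesgue measure on a linear subspace $V$. We allow $V=\mathbb R^m$, and also $V=\{0\}$, which gives a point mass. Let $U_V$ be the uniform distribution on $V\cap B$. These distributions form a compact set in the 1-Wasserstein distance $d_W$.

**Definition 3** (Flatness Defect). Let $\sigma_{x,r}$ be the law of $(x'-x)/r$ given $x$. Define
$$\beta(r)=\mathbb E_x\min_V d_W(\sigma_{x,r},U_V).$$

So $\beta(r)$ is small when drawing a neighbor resembles adding uniform noise along a subspace. The subspace and its dimension may depend on $x$ and $r$.

**Scales.** A *window* $I=[r_0,r_1]$ has length $|I|=\ln(r_1/r_0)$. We write $\bar f_I=|I|^{-1}\int_I f(r)\,dr/r$. A bounded $f\ge0$ *vanishes at almost all scales* if $\bar f_{[r,1]}\to0$ as $r\to0$.

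### 2.2. Formal Results: Relationship between Indistinguishability and Flatness

**Relationship between Single and Paired Advantage.** Our first result concerns a single radius.

**Theorem 1.** *For every norm, every $\mathcal D$ and every $r>0$,*
$$\epsilon(r)\le\eta(r)\le2\sqrt{m\,\epsilon(r)\ln\big(5m/\epsilon(r)\big)},$$
*where the right side is $0$ if $\epsilon(r)=0$.*

*Proof.* See Appendix A. ∎

This bounds the cost of making the game exactly fair. Suppose the challenger replaces $x'$ by $x$ with probability $q$, as in the Metropolis rule [4]. The resulting pair is exchangeable, so every model-free adversary has advantage zero. By (1), the advantage of any adversary changes by at most $\eta(r)$.

**Relationship with Flatness.** The next theorem is our main result.

**Theorem 2.** *Fix $m$, a norm on $\mathbb R^m$ and $\gamma>0$. There are $\delta>0$ and $L<\infty$ such that, for every $\mathcal D$ and every window with $|I|\ge L$:*

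*(a) if $\bar\epsilon_I\le\delta$, then $\bar\beta_I\le\gamma$;*

*(b) if $\bar\beta_I\le\delta$, then $\bar\epsilon_I\le\gamma$.*

**Corollary 1.** *The advantage $\epsilon$ vanishes at almost all scales if and only if $\beta$ does. Whether this happens does not depend on the norm. In particular, every distribution satisfying the indistinguishable neighbor assumption is flat at almost all scales.*

*Proof.* Both statements are proved in Section 4.2. ∎

The constants in Theorem 2 do not depend on $\mathcal D$. It therefore also constrains smoothed or quantized data on windows above their resolution.

One might hope that a rapidly decaying $\epsilon$ gives flatness at every small scale, or at least an integer dimension. It gives neither.

**Theorem 3.** *Let $0<s<1$ and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. On Euclidean $\mathbb R^4$ there is an atomless distribution, with compact support of Hausdorff dimension $s$, such that $\eta(r)\le\omega(r)$ for all $r$ and $\limsup_{r\to0}\beta(r)\ge1/5$.*

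*Proof.* See Appendix B. ∎

## 3. Blow-up Methodology

We magnify the distribution around a random record at a random scale, and pass to a limit.

### 3.1. Limit Laws

We start with a standard covering estimate (see, e.g., [5]).

**Lemma 1.** *For all $y$ and all $r,R>0$,*
$$\int_{B(y,Rr)}\frac{d\mathcal D(x)}{w_r(x)}\le(1+4R)^m,\qquad \mathbb E\,\frac{w_{Rr}(x)}{w_r(x)}\le(1+4R)^m.$$
*If $0<\lambda\le1$ and $Z(x)=\int e^{-\lambda\|x-y\|/r}d\mathcal D(y)$, then $\mathbb E[Z(x)/w_r(x)]\le(5m/\lambda)^m$.*

*Proof.* By volume comparison, $B(y,Rr)$ is covered by at most $(1+4R)^m$ balls of radius $r/2$. On each such ball $A$ we have $w_r\ge\mathcal D(A)$, so it contributes at most $1$. Integrating over $y\leftarrow\mathcal D$ gives the second bound. Finally, $Z=\int_0^\infty e^{-t}w_{tr/\lambda}\,dt$, and Minkowski's inequality gives $\int_0^\infty e^{-t}(1+4t/\lambda)^m dt\le(1+4m/\lambda)^m$. ∎

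Let $\mathcal M$ be the set of measures $\nu$ on $\mathbb R^m$ with $\int e^{-|z|}d\nu=1$. Give it the Polish topology of weak convergence of $e^{-|z|}\nu$. The mass of any fixed compact set is bounded on $\mathcal M$. Define three image measures, each multiplied by a constant so as to lie in $\mathcal M$:

- $\mathcal D_{x,r}$ is the image of $\mathcal D$ under $z\mapsto(z-x)/r$;
- $S_t\nu$, for $t\ge0$, is the image of $\nu$ under $z\mapsto e^tz$;
- $\nu^y$ is the image of $\nu$ under $z\mapsto z-y$.

The last two operations are jointly continuous in their arguments. Let $P_{\mathcal D,I}$ be the law of $\mathcal D_{x,r}$ when $x\leftarrow\mathcal D$ and, independently, $r$ is log-uniform on $I$. None of these objects depends on $\|\cdot\|$.

The next lemma is an averaged form of results of Mörters and Preiss [6] and Hochman [7]. We prove it because our distributions vary along the sequence.

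**Lemma 2.** *If $|I_j|\to\infty$, then the laws $P_j=P_{\mathcal D_j,I_j}$ are tight. Every subsequential limit $P$ has the following properties.*

*(P1) $0\in\operatorname{supp}\nu$ almost surely.*

*(P2) Every $S_t$ preserves $P$.*

*(P3) A Borel set $\mathcal E$ has $P(\mathcal E)=1$ if and only if, almost surely, $\nu^y\in\mathcal E$ for $\nu$-a.e. $y$.*

*Proof.* Apply Lemma 1 to the Euclidean norm. Under $P_j$ it gives $\mathbb E\,\nu(O_R)\le e(1+4R)^m$. Hence $\mathbb E\int|z|e^{-|z|}d\nu$ is uniformly bounded, which proves tightness.

It also gives $\mathbb E[1/\nu(O_\lambda)]\le(5m/\lambda)^m$ for $\lambda\le1$. This passes to $P$ by lower semicontinuity and proves (P1).

The image of $P_j$ under $S_t$ is within $t/|I_j|$ of $P_j$ in total variation. Continuity of $S_t$ then proves (P2).

For (P3), put $Z_\nu(y)=\int e^{-|z-y|}d\nu(z)\ge e^{-|y|}$. Under $P_j$,
$$\mathbb E\int\psi(\nu,y)\,d\nu(y)=\mathbb E\int\frac{\psi(\nu^y,-y)}{Z_\nu(y)}\,d\nu(y).\tag{2}$$
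Indeed, for fixed $r$ the left side is
$$\iint\frac{\psi(\mathcal D_{x,r},(u-x)/r)}{\int e^{-|z-x|/r}d\mathcal D(z)}\,d\mathcal D(u)\,d\mathcal D(x),$$
and the right side is this integral with $x$ and $u$ exchanged.

Let $\psi$ be bounded, continuous and zero for large $|y|$. Then both inner integrals in (2) are bounded continuous functions of $\nu$, so (2) passes to $P$. Such functions determine the two measures on $\mathcal M\times\mathbb R^m$, so (2) holds under $P$ for all Borel $\psi\ge0$. Take $\psi=\mathbf 1[\nu\notin\mathcal E]$. ∎

**Scaling Principle.** We often use (P2) in the following form. If functions $F_R$ satisfy $F_R\circ S_t=F_{Re^{-t}}$, then the law of $F_R$ under $P$ is the same for all $R>0$.

### 3.2. Balanced Measures

**Definition 4** (Balance). A measure $\nu$ is *balanced* if $\nu(B(x,\rho))=\nu(B(y,\rho))$ whenever $x,y\in\operatorname{supp}\nu$ and $\|x-y\|<\rho$.

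**Lemma 3.** *In Lemma 2, if $\bar\eta_{I_j}\to0$, then $P$-a.e. $\nu$ is balanced.*

*Proof.* Let
$$H(\nu)=\int_{B^\circ}\big(\nu(B^\circ(y,1))-\nu(B)\big)_+\,d\nu(y).$$
The integrand is jointly lower semicontinuous in $(\nu,y)$, so $H$ is lower semicontinuous. Let $C_0=\sup_{\mathcal M}\nu(B_2)$. Equation (1) and the identity $(a-b)_+=ab\,(1/b-1/a)_+$ give $\mathbb E_{P_j}H\le C_0^2\,\bar\eta_{I_j}$. Hence $H=0$ almost surely under $P$.

An open null set misses the support. Therefore, for $\rho=1$, almost surely
$$\nu(B^\circ(y,\rho))\le\nu(B_\rho)\quad\text{for all }y\in\operatorname{supp}\nu\text{ with }\|y\|<\rho.$$
The scaling principle extends this to all rational $\rho>0$. By (P3), we may replace the origin by $\nu$-a.e. $x$. Letting rational radii decrease to any $\rho>\|x-y\|$ gives $\nu(B(y,\rho))\le\nu(B(x,\rho))$.

These points $x$ are dense in the support, and $\nu(B(x,\rho))$ is upper semicontinuous in $x$. So the inequality holds for every $x$ in the support. Exchanging $x$ and $y$ gives equality. ∎

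## 4. Flatness

### 4.1. Balanced Limits Are Flat

**Theorem 4.** *Suppose that $P$ satisfies (P1)–(P3) and that $P$-a.e. $\nu$ is balanced. Then $P$-a.e. $\nu$ is flat.*

Think of the points of $\nu$ as particles with a repulsive radial interaction. Balance implies that they are in equilibrium, so the associated stress matrix is divergence free. Its average over scales is constant in space, which makes $\nu$ translation invariant along the range of this average. Convexity of the ball then excludes any mass outside that range.

*Proof.* Call a Borel function $G$ on $\mathcal M$ *invariant* if $G\circ S_t=G$ for all $t$.

**Step 1: invariant functions ignore the base point.** Let $G$ be bounded and invariant. We claim that, almost surely, $G(\nu^y)=G(\nu)$ for $\nu$-a.e. $y$. Put
$$A_R(\nu)=\frac1{\nu(O_R)}\int_{O_R}|G(\nu^y)-G(\nu)|\,d\nu(y),$$
reading $0/0$ as $0$ here and below.

For every $\nu$, the Lebesgue–Besicovitch differentiation theorem gives $A_{1/i}(\nu^x)\to0$ as $i\to\infty$, for $\nu$-a.e. $x$. By (P3), $A_{1/i}\to0$ almost surely. By the scaling principle, $\mathbb EA_R$ does not depend on $R$. It is therefore $0$ for every $R$.

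**Step 2: every direction recurs near the origin, with both signs.** Consider the countably many open cones $C=\{tu:t>0,\ u\in A\}$, where $A$ is a rational open Euclidean ball whose closure avoids $0$. We claim that, almost surely, $\nu(C)>0$ implies that both $C$ and $-C$ contain support points arbitrarily close to $0$.

The events $\{\nu(C\cap O_R)>0\}$ increase to $\{\nu(C)>0\}$ as $R\to\infty$. They all have the same probability, so they coincide almost surely.

It remains to show that $\nu(C)>0$ implies $\nu(-C)>0$. Apply Step 1 to $G=\mathbf 1[\nu(-C)>0]$, and choose $y\in C$ with $G(\nu^y)=G(\nu)$. By (P1), the support of $\nu^y$ contains $-y\in-C$. Hence $G(\nu)=G(\nu^y)=1$.

**Step 3: equilibrium.** Let $\xi(z)$ be the subgradient of $\|\cdot\|$ at $z$ of least Euclidean length. It is Borel and odd, and
$$\|z-y\|\ge\|z\|-\langle\xi(z),y\rangle,\qquad|\langle\xi(z),y\rangle|\le\|y\|.$$
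Define
$$k(z)=(1-\|z\|)_+^2,\qquad f(z)=2(1-\|z\|)_+\,\xi(z).$$
Since $(a+b)_+^2\le(a_++b)^2$ for real $a,b$, we have
$$k(z-y)\le k(z)+\langle f(z),y\rangle+\|y\|^2.\tag{3}$$
Let $V(\nu)$ be the linear span of $\operatorname{supp}\nu$, and let $p(\nu)=\int f\,d\nu$. We claim that
$$p(\nu)\perp V(\nu)\quad\text{almost surely.}\tag{4}$$

The ratio $\nu(\{0\})/\nu(O_R)$ is monotone in $R$ and has constant mean, so it is almost surely constant in $R$. Thus $\nu$ is either a point mass at $0$, in which case (4) is trivial, or has no atom at $0$.

In the second case, take $y\in\operatorname{supp}\nu$ with $\|y\|<1$. Then
$$\int\big(k(z-y)-k(z)\big)\,d\nu(z)=\int_0^12(1-\rho)\big[\nu(B(y,\rho))-\nu(B_\rho)\big]\,d\rho.$$
By balance, the bracket vanishes for $\rho>\|y\|$. So the right side is at least $-2\|y\|\,\nu(B_{\|y\|})$. Integrating (3) over $B_2$ now gives
$$\frac{\langle p(\nu),y\rangle}{\|y\|}\ge-2\nu(B_{\|y\|})-\|y\|\,\nu(B_2).\tag{5}$$
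The right side of (5) tends to $0$ as $y\to0$.

Suppose that $\langle p(\nu),y_0\rangle\ne0$ for some support point $y_0$. Choose a cone $C\ni y_0$ on which the left side of (5) has constant sign and is bounded away from $0$. By Step 2, one of $C$ and $-C$ contains support points that violate (5). This proves (4).

**Step 4: translation invariance.** Let $\Pi(\nu)$ be the orthogonal projection onto $V(\nu)$. It is invariant. It is Borel because $V(\nu)$ is the range of $\int zz^{\mathsf T}e^{-2|z|}d\nu$. Define the bounded matrices
$$M(\nu)=\frac1{\nu(B)}\Big(\int z f(z)^{\mathsf T}d\nu(z)\Big)\Pi(\nu),\qquad \bar M(\nu)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau M(S_t\nu)\,dt,$$
with the upper limit taken entrywise. The matrix $\bar M$ is invariant. By Birkhoff's ergodic theorem, it is almost surely a limit.

Let $W=W(\nu)$ be the range of $\bar M(\nu)$. Almost surely $W=\bar M(\nu)V(\nu)\subseteq V(\nu)$. We claim that $\nu$ is almost surely invariant under translations in $W$.

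By (P1), $V(S_t(\nu^y))=V(\nu)$ for $y\in\operatorname{supp}\nu$. Almost every $\nu$ therefore has the following two properties for $\nu$-a.e. $y$.

1. The time averages of $M(S_t(\nu^y))$ converge to $\bar M(\nu)$. This follows from (P3) and Step 1.
2. $p(S_t(\nu^y))\perp V(\nu)$ for a.e. $t$. This follows from (4), (P2), Fubini's theorem and (P3).

Fix such a balanced $\nu$, a vector $v\in V(\nu)$ and $g\in C_c^\infty(\mathbb R^m)$. For $r=e^{-t}$ and support points $y,z$, put
$$K(y,z)=\frac{\langle f((z-y)/r),v\rangle}{\nu(B(y,r))}.$$
This vanishes unless $\|z-y\|<r$. Since $\nu$ is balanced and $f$ is odd, $K(z,y)=-K(y,z)$. Also $\int|K(y,z)|\,d\nu(z)\le2\|v\|$.

For a.e. $t$, property 2 gives $\int K(y,z)\,d\nu(z)=0$ for $\nu$-a.e. $y$. Together with antisymmetry, this yields
$$\iint\big(g(z)-g(y)\big)K(y,z)\,d\nu(z)\,d\nu(y)=0.$$
Only points $y$ in a fixed compact set contribute. Substitute $g(z)-g(y)=\langle\nabla g(y),z-y\rangle+O(r^2)$ and divide by $r$. We obtain
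$$\int\big\langle\nabla g(y),M(S_t(\nu^y))v\big\rangle\,d\nu(y)=O(e^{-t}),$$
with a constant independent of $t$.

Average over $t\in[0,\tau]$ and let $\tau\to\infty$. Property 1 and dominated convergence give $\int\langle\nabla g,\bar M(\nu)v\rangle\,d\nu=0$. Thus the distributional derivative of $\nu$ along every vector in $W$ is zero, which proves the claim.

**Step 5: there is no mass outside $W$.** Let $Q(\nu)$ be the orthogonal projection onto $W^\perp$. It is invariant, so (P2) and bounded convergence give
$$\mathbb E\operatorname{tr}(QM)=\mathbb E\operatorname{tr}(Q\bar M)=0.\tag{6}$$
By Step 4, $\nu$ is the product of Lebesgue measure on $W$ and a measure $\nu'$ on $W^\perp$. Since $W\subseteq V(\nu)$, we have $\Pi Qz=Qz$ on the support. Hence
$$\operatorname{tr}(QM)=\frac1{\nu(B)}\int J(u)\,d\nu'(u),\qquad J(u)=\int_W\langle f(a+u),u\rangle\,da.$$
Clearly $J(u)=0$ if $u=0$ or if $W+u$ misses $B^\circ$. We show that $J(u)>0$ for every other $u\in W^\perp$. Put
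$$\Phi(u)=\int_Wk(a+u)\,da=\int_0^12(1-\rho)\operatorname{vol}\big((W+u)\cap B_\rho\big)\,d\rho.$$

We use two classical facts [8]. By Brunn's theorem, the central section of a symmetric convex body has the largest volume among parallel sections. By Prékopa's theorem, marginals of log-concave functions are log-concave.

The first fact gives $0<\Phi(u)<\Phi(0)$, because $W+u$ misses $B_\rho$ for small $\rho$. The second shows that $\Phi$ is log-concave. Now apply (3) with $y=\theta u$, where $0<\theta<1$, and integrate over a large bounded part of $W$. This gives
$$\Phi(u)^{1-\theta}\Phi(0)^\theta\le\Phi((1-\theta)u)\le\Phi(u)+\theta J(u)+O(\theta^2).$$
Letting $\theta\to0$, we get $J(u)\ge\Phi(u)\ln(\Phi(0)/\Phi(u))>0$.

So (6) forces $\nu(B^\circ\setminus W)=0$ almost surely. The scaling principle extends this to balls of every radius. Thus $\nu$ is carried by $W$ and is invariant under its translations. It is flat. ∎

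### 4.2. Proof of Theorem 2 and Corollary 1

Take any sequence with $|I_j|\to\infty$ and $P_j\to P$. We show that three statements are equivalent:

(i) $\bar\epsilon_{I_j}\to0$; (ii) $P$-a.e. $\nu$ is flat; (iii) $\bar\beta_{I_j}\to0$.

**(i) implies (ii).** Theorem 1 gives $\bar\eta_{I_j}\to0$. Apply Lemma 3 and Theorem 4.

**(ii) implies (i).** Let $h(\nu)=1-\nu(B)/\sup_{y\in B}\nu(B(y,1))$. By (1), $\bar\epsilon_{I_j}\le\bar\eta_{I_j}\le\mathbb E_{P_j}h$.

Suppose that $\nu_i\to\nu$ with $\nu$ flat. Then $\nu_i(B)\to\nu(B)$, because $\nu(\partial B)=0$. Upper semicontinuity and Brunn's theorem give
$$\limsup_i\,\sup_{y\in B}\nu_i(B(y,1))\le\sup_{y\in B}\nu(B(y,1))=\nu(B).$$
So the bounded function $h$ is continuous and zero at every flat measure. Hence $\mathbb E_{P_j}h\to0$.

**(ii) is equivalent to (iii).** Each $\nu$ charges only countably many spheres $\partial B_R$. Fubini's theorem and the scaling principle give $\nu(\partial B)=0$ almost surely. Therefore $b(\nu)=\min_Vd_W(\nu(\cdot\mid B),U_V)$ is continuous at $P$-a.e. $\nu$, and $\bar\beta_{I_j}\to\mathbb E_Pb$.

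This limit is zero exactly when $\nu$ almost surely agrees with a flat measure on $B$. By the scaling principle, the same then holds on every $B_R$. A flat measure is determined by its restriction to $B$, so this is equivalent to (ii).

If either part of Theorem 2 failed, there would be counterexamples with $\delta=1/j$ and $L=j$. By Lemma 2 they would have a convergent subsequence, contradicting the equivalence of (i) and (iii).

For Corollary 1, each of the two conditions says that all limits of $P_{\mathcal D,[r,1]}$ as $r\to0$ satisfy (ii). This statement does not involve the norm. ∎

**Observation 1.** *If the data are far from flat on a fixed fraction of a long range of scales, then at some of these radii the SMI game can be won, with advantage bounded away from zero, without access to the model.*

## 5. Continuous and Binary Attributes

**Distributions with a Density.** The expectation of Zhao et al. is correct in the limit $r\to0$ whenever there is a joint density. By Lebesgue's differentiation theorem, this is the case $s=m$ below.

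**Proposition 1.** *If $\Theta(x)=\lim_{r\to0}w_r(x)/r^s$ exists in $(0,\infty)$ for $\mathcal D$-a.e. $x$, then $\eta(r)\to0$.*

*Proof.* Fix $r_j\to0$ and $\alpha>0$. By the theorems of Lusin and Egorov, there is a compact set $A$ with $\mathcal D(A)\ge1-\alpha$ on which $\Theta$ is positive and continuous and the convergence is uniform. By Lemma 1, the law of $x'$ is at most $5^m\mathcal D$. So $x,x'\in A$ except with probability $(1+5^m)\alpha$. On that event, $w_{r_j}(x)/w_{r_j}(x')\to1$ uniformly. Apply (1). ∎

**Clustered Continuous Data.** For $0<\kappa\le1/10$, let $\mathcal C_\kappa$ be the law of $(1-\kappa)\sum_{j\ge0}b_j\kappa^j$, where the $b_j$ are independent fair bits. This is an atomless distribution on $[0,1]$.

**Proposition 2.** *For $\mathcal C_\kappa$ and every $j\ge0$,*
$$\epsilon\big((1-\kappa)\kappa^j\big)=4/e-\ln4>0.085.$$
*On each window $I=[\kappa^j,1]$ with $j\ge1$, we have $\bar\epsilon_I\le2\kappa$ and $\bar\beta_I>1/(10\ln(1/\kappa))$.*

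*Proof.* See Appendix B. ∎

The second assertion shows that Theorem 2(a) requires $\delta<2e^{-1/(10\gamma)}$ for small $\gamma$. No polynomial relation between the two averages is possible.

**Binary Data.** The factor $m$ in Theorem 1 is needed, up to the logarithm.

**Proposition 3.** *For $m=2\ell\ge8$, there is a distribution on $\{0,1\}^m$ with $\epsilon(1)\le8/m$ and $\eta(1)\ge(\ell-2)/(4\ell+4)$ under Hamming distance.*

*Proof.* See Appendix B. ∎

**Observation 2.** *With many attributes, a member and its neighbor can be nearly indistinguishable one at a time and still be distinguishable side by side.*

## 6. Related Work

The assumption we study is due to Zhao et al. [3], whose games build on those of Yeom et al. [1]. Salem et al. [9] systematize reductions between such games. Das et al. [2] show empirically that mismatched challenge distributions allow model-free attacks. Nakkiran and Bansal [10] assume a related total variation condition for nearest-neighbor resampling. We know of no earlier characterization of the assumption in [3]. Our results concern that assumption, and do not examine the reduction built on it. The view that data may have different dimensions at different scales appears in Little et al. [11].

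The closest mathematical work concerns densities of measures. For the Euclidean norm, Marstrand [12] showed that the hypothesis of Proposition 1 forces $s$ to be an integer, and Preiss [13] showed that it forces rectifiability. Marstrand's conclusion was extended to polytope norms with $s\le2$ by Lorent [14], and to all planar norms by Del Nin and Merlo [15]. Conclusions of this type are a special case of Section 4: under that hypothesis, the flat limits satisfy $\nu(B_2)=2^s\nu(B)$.

Our contribution is the two-sided characterization with no density hypothesis. Theorem 3 shows that it covers distributions for which the classical conclusions are false.

Kirchheim and Preiss [16] treat *uniformly distributed* measures, for which all balls of a given radius centered on the support have equal mass. They show that in Euclidean space the support is an analytic variety. Balance is weaker, as two atoms of unequal mass show, and their analytic method does not apply to the Manhattan norm.

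Several of our tools are borrowed. Laws satisfying (P1)–(P3) are, up to normalization, Hochman's fractal distributions [7], and Step 1 is a form of his result on their ergodic components. Step 3 adapts the barycenter argument behind Marstrand's theorem. Its conclusion resembles the symmetry condition studied in Euclidean space by Mattila and Preiss [17]. Obtaining translation invariance from a divergence-free stress is familiar from varifold theory; see [18] for the anisotropic case.

## 7. Conclusion

Up to a vanishing fraction of scales, neighbors are indistinguishable exactly when the data are locally flat, whichever norm is used. An SMI evaluation should therefore report the model-free advantage, or remove it with the Metropolis correction.

Our constants $\delta$ and $L$ come from compactness and are not explicit. Theorem 2 also says little about binary data, which have only about $\ln m$ nontrivial scales, although Theorem 1 applies to them in full. It remains open whether $\bar\beta_I$ is bounded by a constant times a negative power of $\min\{|I|,\ln(1/\bar\epsilon_I)\}$.

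## Appendix A. Relationship between the Two Advantages

**Proof of Theorem 1.** Discarding the second record gives $\epsilon\le\eta$.

For the other inequality, we build a distinguisher that scores a record by how sparse its ball is compared with its wider surroundings. Fix $0<\lambda\le1$, write $w=w_r$, and take $Z$ from Lemma 1. Set
$$u(x)=\lambda+\ln\frac{Z(x)}{w(x)},\qquad T=1+m\ln\frac{5m}\lambda+\ln\frac1\lambda,\qquad\varphi=\min(u,T).$$
We have $u\ge0$ because $Z\ge e^{-\lambda}w$. Lemma 1 and Markov's inequality give $\Pr[u(x)>T]\le\lambda$.

Since $0\le\varphi\le T$,
$$T\epsilon\ge\mathbb E[\varphi(x)-\varphi(x')]=\mathbb E\big[q\,(\varphi(x)-\varphi(x'))\big].$$
For the equality, combine each pair satisfying $w(x)<w(x')$ with its reversal. Their net density is $1/w(x)-1/w(x')=q/w(x)$. Pairs with equal values of $w$ cancel.

Neighbors satisfy $Z(x)\ge e^{-\lambda}Z(x')$. When $q>0$, we also have $\ln(w(x')/w(x))\ge q$, so $u(x)-u(x')\ge q-\lambda$. If $u(x)\le T$, it follows that $\varphi(x)-\varphi(x')\ge q-\lambda$. If $u(x)>T$, then $\varphi(x)-\varphi(x')\ge0$. Consequently
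$$T\epsilon\ge\mathbb E\big[q(q-\lambda)\,\mathbf 1[u(x)\le T]\big]\ge\mathbb Eq^2-2\lambda\ge\eta^2-2\lambda.$$

If $\epsilon=0$, let $\lambda\to0$. Otherwise take $\lambda=\epsilon$ and use $T+2\le4m\ln(5m/\epsilon)$. ∎

## Appendix B. Constructions

We use twice that $d_W(\sigma,U_V)$ is at least the norm of the mean of $\sigma$, since $U_V$ has mean zero.

**Proof of Theorem 3.** Identify $\mathbb R^4$ with $\mathbb C^2$. We choose integers $N_j\ge\max\{3,100^{s/(1-s)}\}$ inductively, with $N_1$ arbitrary. Set
$$\rho_1=1,\qquad\rho_{j+1}=\rho_jN_j^{-1/s}\le\frac{\rho_j}{100N_j}.$$
Let the $\zeta_j$ be independent uniform $N_j$-th roots of unity, placed in the first complex coordinate for odd $j$ and in the second for even $j$. Let $\mathcal D$ be the law of $\sum_j\rho_j\zeta_j$.

Fixing $\zeta_1,\dots,\zeta_j$ defines a *cell of level $j$*. It has mass $\rho_{j+1}^s$ and diameter at most $4\rho_{j+1}$. Points whose digits first differ at index $i$ are at distance at least $4\rho_i/N_i-4\rho_{i+1}>4\rho_{i+1}$.

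Fix $r\in[4\rho_{j+1},4\rho_j)$ and a support point $x$. Within the support, $B(x,r)$ contains the level-$j$ cell of $x$ and lies in its level-$(j-1)$ cell.

*Advantage.* Draw $y$ from the level-$(j-1)$ cell of $x$, and call its digits $\zeta_i'$. Consecutive digits lie in orthogonal planes, so $|x-y|$ is within $4\rho_{j+2}$ of
$$\Delta=\big(\rho_j^2|\zeta_j-\zeta_j'|^2+\rho_{j+1}^2|\zeta_{j+1}-\zeta_{j+1}'|^2\big)^{1/2}.$$
The law of $\Delta$ does not depend on $x$. Both $w_r(x)/\rho_j^s$ and $w_r(x')/\rho_j^s$ therefore lie between $\Pr[\Delta\le r-4\rho_{j+2}]$ and $\Pr[\Delta\le r+4\rho_{j+2}]$. Both are at least $1/N_j$. By (1),
$$\eta(r)\le N_j\sup_t\Pr\big[|\Delta-t|\le4\rho_{j+2}\big].$$

Let $N_{j+1}\to\infty$ with $N_1,\dots,N_j$ fixed. Then $\rho_{j+2}\to0$, and $\Delta$ converges in law to an atomless variable. So the right side tends to $0$. Choose $N_{j+1}$ to make it at most $\omega(4\rho_{j+1})\le\omega(r)$. For $r\ge4$, we have $\eta(r)=0$.

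*Dimension.* Covering by cells shows that the support has finite $s$-dimensional Hausdorff measure. If a level-$j$ cell with last digit $\zeta_j'$ meets $B(x,r)$, then $\rho_j|\zeta_j-\zeta_j'|\le2r$. There are at most $1+rN_j/\rho_j$ such cells, so
$$w_r(x)\le\rho_{j+1}^s+r\rho_j^{s-1}\le5r^s.$$
Thus $\mathcal D$ is atomless, and its support has dimension $s$ by the mass distribution principle.

*Flatness defect.* At $r=4\rho_j$, the ball around $x$ meets the support exactly in the level-$(j-1)$ cell of $x$. The mean of $(x'-x)/r$ is then within $\rho_{j+1}/\rho_j\le1/100$ of $-\zeta_j/4$. Hence $\beta(4\rho_j)\ge1/5$. ∎

**Proof of Proposition 2.** Fixing the first $j$ bits gives a cell of length $\kappa^j$, at distance more than $2\kappa^j$ from all other such cells. Its two halves are translates of each other by $r=(1-\kappa)\kappa^j$.

Parametrize each half by its quantile $u\in[0,1]$, and measure mass in units of one half. Then $w_r=1+u$ on the left half and $w_r=2-u$ on the right. At quantile $u$ of the left half, the density of $x'$ relative to $\mathcal C_\kappa$ is
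$$\int_0^1\frac{dv}{1+v}+\int_0^u\frac{dv}{2-v}=\ln\frac4{2-u}.$$
The right half is symmetric. Therefore
$$\epsilon(r)=\int_0^1\Big(1-\ln\frac4{2-u}\Big)_+du=\frac4e-\ln4.$$

For the averages, consider one period $[\kappa^i,\kappa^{i-1}]$. If $\kappa^i\le r<(1-2\kappa)\kappa^{i-1}$, each ball meets the support in exactly one cell, so $\epsilon(r)=0$. Hence
$$\bar\epsilon_I\le\frac{-\ln(1-2\kappa)}{\ln(1/\kappa)}\le2\kappa.$$
If $\kappa^i\le r\le2\kappa^i$, the conditional mean of $x'$ is the midpoint of the cell. It lies at distance at least $(1/2-\kappa)\kappa^i\ge r/5$ from $x$. Thus $\beta(r)\ge1/5$, and $\bar\beta_I\ge\ln2/(5\ln(1/\kappa))$. ∎

**Proof of Proposition 3.** Encode each binary word of length $i\le\ell$ by replacing $0$ with $10$ and $1$ with $01$, and padding with zeros to length $m$. Two codes are at distance $1$ exactly when one word is the parent of the other. Give each word of length $i$ probability $2^{-i}/(\ell+1)$.

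For $0<i<\ell$, the unit ball around a word has four times the mass of the word. The neighbor is the parent with probability $1/2$, the word itself with probability $1/4$, and each child with probability $1/8$.

So a word of mass $a$ and length $2\le i\le\ell-2$ is chosen as $x'$ with probability
$$2\cdot\frac a2\cdot\frac12+\frac a4+\frac{2a}8=a.$$
The other four levels have total mass $4/(\ell+1)$, so $\epsilon(1)\le8/m$.

For $2\le i\le\ell-1$, moving to the parent gives $q=1/2$. By (1), $\eta(1)\ge(\ell-2)/(4\ell+4)$. ∎
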